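# FULL STABILITY IN HOMOGENEOUS CONE PROGRAMS: SELF-DUALITY AND COMPUTATIONAL HARDNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the Lorentz cone, the value at zero of the second-order subdifferential of the indicator function is the span of the normal cone. This reduces the second-order qualification condition to a rank test. We ask whether any such test survives for homogeneous cones that are not self-dual. We prove that a homogeneous cone is symmetric if and only if this value is always a linear subspace. Whenever a closed convex cone $K$ lacks this property, it is coNP-hard, in suitable fixed coordinates, to decide whether a nondegenerate solution of a strongly convex quadratic program over a product of copies of $K$ is fully stable under perturbations of the constraint matrix and right-hand side. The same is true for strong regularity. Thus, for homogeneous cones, the answer is always positive in the symmetric case and hard to find in every other case. A parallel dichotomy holds for tilt stability in conic least squares.

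**Key words.** variational analysis, homogeneous cones, full stability, nondegeneracy, strong regularity, second-order subdifferentials, computational complexity

**AMS subject classifications.** 49J52, 90C31, 90C60, 52A20

## 1. Introduction

We study Lipschitzian stability of solutions to conic programs of the form

$$\text{minimize }\varphi_0(x)\ \text{ subject to }\ \Phi(x)\in K^J:=K\times\cdots\times K, \tag{1.1}$$

where $K$ is a fixed closed convex cone. Our main interest is in *homogeneous* cones, i.e., pointed cones with nonempty interior whose linear automorphisms act transitively on the interior. A homogeneous cone is *symmetric* if it is self-dual for some inner product. Lorentz and positive semidefinite cones are symmetric. Nonsymmetric homogeneous cones arise in sparse semidefinite programming and matrix completion [10, 24].

*Full stability* of local minimizers goes back to Levy, Poliquin, and Rockafellar [15]. For products of Lorentz cones, Mordukhovich, Outrata, and Sarabi [18] showed that at nondegenerate points it is equivalent to the strong second-order sufficient condition of Bonnans and Ramírez [2] and, for local minimizers, to Robinson's strong regularity [21]. Their analysis starts from the identity [18, Theorem 3.6]

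$$\partial^2\delta_K(z,y)(0)=\operatorname{span}N_K(z)\quad\text{for all }z\in K,\ y\in N_K(z). \tag{1.2}$$

It turns the *second-order qualification condition* (SOCQ) into *nondegeneracy*, which is verified by computing a rank. Related stability results are available for semidefinite programs [22] and reducible sets [17]. For general convex composite problems, Benko and Rockafellar [1] and Gfrerer and Outrata [9] characterize primal-dual stability in terms of generalized derivatives, which still have to be evaluated for the cone at hand.

The proof of (1.2) in [18] uses self-duality repeatedly. This suggests the following question. *Is self-duality needed for (1.2), and if the identity fails for a homogeneous cone, can nondegeneracy be replaced by another efficiently verifiable condition?* Our answer has three parts.

- For a homogeneous cone, identity (1.2) is equivalent to symmetry. So is the weaker requirement that its left-hand side always be a linear subspace (Theorem 4.4).
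- For any closed convex cone violating this requirement, full stability and strong regularity of nondegenerate strongly convex quadratic programs (1.1) are coNP-hard to decide (Theorem 5.1). Here $K$ is written in suitable fixed coordinates, $J$ is part of the input, and full stability refers to perturbations of all the affine constraint data.
- For every nonsymmetric homogeneous cone, it is hard in this setting even to distinguish Lipschitzian behavior from the failure of all Hölder estimates of order above $1/2$. In conic least squares it is hard to distinguish tilt stability from loss of uniqueness (Theorem 5.2).

Geometric and order-theoretic characterizations of symmetric cones among homogeneous ones can be found in [13, 23, 26], and we use the dimension criterion of Vinberg [26]. To our knowledge, characterizations through stability or its complexity have not appeared in the literature. The classical hardness results for local optimality [19] and for the P-matrix property [5] concern nonconvex or nonmonotone problems, whereas all our instances are convex.

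Section 2 collects properties of the left-hand side of (1.2). Section 3 contains the main calculation for homogeneous cones. Section 4 relates it to stability, section 5 gives the complexity results and two examples, and section 6 lists some open questions.

We write $C^\circ$ for the polar of a cone $C$, and $\delta_C$, $N_C$, $\Pi_C$ for its indicator function, normal cone mapping, and metric projection. Matrices carry the trace inner product, while $\|\cdot\|$ is the Euclidean norm for vectors and the spectral norm for matrices. Sequence indices are omitted. For two sequences $a,a'$ we put $\Delta a:=a'-a$.

## 2. Second-order subdifferentials of conic indicators

Let $C$ be a closed convex cone in a Euclidean space. Then $y\in N_C(z)$ if and only if $z\in C$, $y\in C^\circ$, and $\langle z,y\rangle=0$; equivalently, $z\in N_{C^\circ}(y)$. For $\bar y\in N_C(\bar z)$, Mordukhovich's *second-order subdifferential* is defined through the limiting normal cone by

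$$\partial^2\delta_C(\bar z,\bar y)(u):=\big\{q\ \big|\ (q,-u)\in N_{\operatorname{gph}N_C}(\bar z,\bar y)\big\}.$$

We abbreviate $H_C(\bar z,\bar y):=\partial^2\delta_C(\bar z,\bar y)(0)$.

Let $\mathcal B$ be the set of limits of Jacobians of $\Pi_C$ at points tending to $\bar z+\bar y$. Each $P\in\mathcal B$ is symmetric with $0\preceq P\preceq I$. It is known (see [8] and [9, Theorem 2.8]) that

$$\big\{(Pp,(I-P)p)\ \big|\ P\in\mathcal B,\ p\text{ arbitrary}\big\}\subset\mathcal G\subset\big\{(Pp,(I-P)p)\ \big|\ P\in\operatorname{co}\mathcal B,\ p\text{ arbitrary}\big\}, \tag{2.1}$$

where $\mathcal G$ is the graph of either $\partial^2\delta_C(\bar z,\bar y)$ or the strict graphical derivative of $N_C$ at $(\bar z,\bar y)$. The next lemma is contained in the proof of [9, Theorem 3.1].

**LEMMA 2.1** (descriptions of the value at zero). *The following are equivalent:*

(a) $\eta\in H_C(\bar z,\bar y)$.

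(b) $P\eta=0$ *for some $P\in\operatorname{co}\mathcal B$, or equivalently for some $P\in\mathcal B$.*

(c) *There are sequences $(z,y),(z',y')\to(\bar z,\bar y)$ in $\operatorname{gph}N_C$ and $\sigma\downarrow0$ with $\Delta z=o(\sigma)$ and $\Delta y=\sigma\eta+o(\sigma)$.*

*Proof.* A vector annihilated by a convex combination of positive semidefinite matrices is annihilated by each matrix having positive weight. Hence the outer sets in (2.1) contain the same pairs $(0,\eta)$. Assertions (a) and (c) say that $(0,\eta)\in\mathcal G$ for the two choices of $\mathcal G$. ∎

By (c), a linear isomorphism $T$ satisfies $H_{TC}(T\bar z,T^{-*}\bar y)=T^{-*}H_C(\bar z,\bar y)$. We may therefore change coordinates and inner products freely.

Recall [3, Definition 3.135] that $C$ is *$\mathcal C^2$-cone reducible* at $\bar z$ if it coincides near $\bar z$ with $\Xi^{-1}(C_0)$, where $C_0$ is a pointed closed convex cone and $\Xi$ is a $\mathcal C^2$ mapping with $\Xi(\bar z)=0$ and $\nabla\Xi(\bar z)$ surjective. Assertions (ii) and (iii) below are known; cf. [17, 18].

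**LEMMA 2.2** (elementary properties). *Let $H:=H_C(\bar z,\bar y)$.*

(i) *$H$ is a closed union of subspaces, and $\operatorname{span}N_C(\bar z)\subset H\subset\bar z^\perp$. If $\bar z=0$, then $H=\operatorname{span}N_C(\bar z)$.*

(ii) *For a product of cones, $H$ is the product of the corresponding sets for the factors.*

(iii) *If $C$ is $\mathcal C^2$-cone reducible at $\bar z$, then $H=\operatorname{span}N_C(\bar z)$.*

*Proof.* The first claim of (i) follows from Lemma 2.1(b) and the compactness of $\mathcal B$. For the other claims use Lemma 2.1(c). Given $\eta\in\operatorname{span}N_C(\bar z)$, take $z=z'=\bar z$, let $y\to\bar y$ in the relative interior of $N_C(\bar z)$, and put $y'=y+\sigma\eta$ with $\sigma$ small enough. The inclusion $H\subset\bar z^\perp$ follows from $\langle\Delta y,z\rangle=-\langle y',\Delta z\rangle$. The last claim holds because $\Delta y\in\operatorname{span}C^\circ$. Assertion (ii) is [18, Lemma 3.8].

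In (iii) we have $y=\nabla\Xi(z)^*\mu$ and $y'=\nabla\Xi(z')^*\mu'$ with $\mu,\mu'$ bounded. Thus $\Delta y=\nabla\Xi(z)^*\Delta\mu+o(\sigma)$, so $\Delta\mu/\sigma$ is bounded and $\eta$ lies in the range of $\nabla\Xi(\bar z)^*$. This range is $\operatorname{span}N_C(\bar z)$ because $C_0^\circ$ has nonempty interior. ∎

**DEFINITION 2.3** (forks). *A* fork *of $H=H_C(\bar z,\bar y)$ is a pair of linearly independent vectors $\eta_1,\eta_2\in H$ such that $\alpha\eta_1+\beta\eta_2\notin H$ whenever $\alpha\beta>0$.*

**LEMMA 2.4** (existence of forks). *The set $H$ has a fork if and only if it is not a linear subspace.*

*Proof.* A subspace has no fork. If $H$ is not a subspace, there are $\xi_1,\xi_2\in H$ with $\xi_1+\xi_2\notin H$, and these vectors are linearly independent. The part of the segment $[\xi_1,\xi_2]$ outside $H$ is nonempty and relatively open, and it omits $\xi_1$ and $\xi_2$. The endpoints of any of its components form a fork. ∎

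## 3. Basic calculations for homogeneous cones

In this section we find a fork for every nonsymmetric homogeneous cone. The model to keep in mind is the set $t\ge\max\{u_1^2,u_2^2\}$. Its normal cone at the origin is a ray, although two ridges pass through that point.

Let $\nu_1,\dots,\nu_r$ be positive integers. For $1\le a<b\le r$ let $V_{ba}$ be a linear space of $\nu_b\times\nu_a$ matrices, of dimension $d_{ba}$. Assume that

$$V_{cb}V_{ba}\subset V_{ca},\quad V_{ca}V_{ba}^T\subset V_{cb}\quad(a<b<c),\qquad WW^T\in\mathbb RI_{\nu_b}\quad(W\in V_{ba}). \tag{3.1}$$

Let $\mathcal T$ be the space of block lower triangular matrices whose diagonal blocks are multiples of the identity and whose $(b,a)$ block lies in $V_{ba}$. Put

$$Z:=\{D+D^T\mid D\in\mathcal T\},\qquad\Omega:=\{z\in Z\mid z\succeq0\}.$$

We call $\Omega$ a *matrix cone*. Conditions (3.1) imply that $Dz+zD^T\in Z$ for all $D\in\mathcal T$ and $z\in Z$. We use the following classical facts.

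**THEOREM 3.1** (structure of homogeneous cones; Vinberg and Ishi).

(i) *Every homogeneous cone $K$ is linearly isomorphic to a matrix cone. Its polar is homogeneous and is isomorphic to a matrix cone with the same $r$ and with dimensions $d^\circ_{ba}=d_{r+1-a,\,r+1-b}$.*

(ii) *A matrix cone is symmetric if all the numbers $d_{ba}$ have the same positive value.*

The matrix realization is due to Ishi [12]; see also [11, section 3.2]. The reversal of indices under duality is from [25]; see also [10, (2.10)–(2.11)]. Assertion (ii) is Vinberg's criterion [26].

Consider the condition

$$d_{ba}>0\ \Longrightarrow\ d_{ca}=d_{cb}\qquad\text{for all }a<b<c. \tag{3.2}$$

**LEMMA 3.2** (dimension defect). *If a homogeneous cone $K$ is not symmetric, then $K$ or $K^\circ$ is isomorphic to a matrix cone violating* (3.2).

*Proof.* Otherwise Theorem 3.1(i) gives both (3.2) and the implication $d_{cb}>0\Rightarrow d_{ca}=d_{ba}$. Hence the numbers $d_{ba},d_{ca},d_{cb}$ are equal whenever two of them are positive. The indices thus split into classes such that $d_{ba}$ is a positive constant within each class and zero between classes. By Theorem 3.1(ii), $K$ is a product of symmetric cones and so is symmetric. ∎

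**LEMMA 3.3** (orthogonal families). *If* (3.2) *fails, then there are an index $i$, a set $S\subset\{i+1,\dots,r\}$ with at least two elements, and matrices $B_a\in V_{ai}$, $a\in S$, such that:*

(i) *$B_aB_a^T=I$, and $B_aB_b^T=0$ for distinct $a,b\in S$.*

(ii) *If $b>i$ and $b\notin S$, then $W=\sum_{a\in S,\,a<b}WB_a^TB_a$ for all $W\in V_{bi}$. In particular, $V_{bi}=\{0\}$ for $i<b<\min S$.*

*Proof.* Let $i$ be the largest first index of a triple violating (3.2). Examine $b=i+1,\dots,r$ in turn. If some nonzero $W\in V_{bi}$ satisfies $WB_a^T=0$ for all previously chosen $B_a$, put $b$ into $S$ and normalize $W$ to get $B_b$. This gives (i). If $b$ is not chosen, the matrix $W-\sum_{a\in S,\,a<b}WB_a^TB_a$ lies in $V_{bi}$ by (3.1) and is annihilated by the previous $B_a^T$. It therefore vanishes, which is (ii).

Clearly $S\ne\emptyset$. Suppose that $S=\{j\}$. Then $d_{bi}=0$ for $i<b<j$, while for $b>j$ the mappings $W\mapsto WB_j^T$ and $W\mapsto WB_j$ are mutually inverse between $V_{bi}$ and $V_{bj}$. Thus $d_{bi}=d_{bj}$ for $b>j$. A violating triple $(i,b,c)$ must then have $b>j$, and $(j,b,c)$ violates (3.2) too. This contradicts the choice of $i$. ∎

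Let $Z_1,\mathcal T_1,\Omega_1$ be obtained by deleting the first block row and column, and let $E$ be the space of block columns $u=(u_b)_{b\ge2}$ with $u_b\in V_{b1}$. We write elements of $Z$ as

$$[t,u,X]:=\begin{pmatrix}tI_{\nu_1}&u^T\\ u&X\end{pmatrix},\qquad t\in\mathbb R,\ u\in E,\ X\in Z_1.$$

**LEMMA 3.4** (deleting the first block). *The mapping $(X,\mu)\mapsto(z,y):=([1,0,X],[0,0,\mu])$ sends $\operatorname{gph}N_{\Omega_1}$ into $\operatorname{gph}N_\Omega$. Moreover, for $\eta\in Z_1$ we have*

$$\eta\in H_{\Omega_1}(X,\mu)\iff[0,0,\eta]\in H_\Omega(z,y),\qquad \eta\in H_{\Omega_1^\circ}(\mu,X)\iff[0,0,\eta]\in H_{\Omega^\circ}(y,z).$$

*Proof.* For $t>0$, the matrix $[t,u,X]$ lies in $\Omega$ if and only if $\Xi([t,u,X]):=X-uu^T/t$ lies in $\Omega_1$. Hence the normals to $\Omega$ at such a point $z$ are the vectors $y=\nabla\Xi(z)^*\mu$ with $\mu\in N_{\Omega_1}(\Xi(z))$, and $\mu$ is the $Z_1$-block of $y$. This proves the first claim and, by Lemma 2.1(c), both implications "$\Rightarrow$". The smooth mapping $(z,y)\mapsto(\Xi(z),\mu)$ acts between the graphs in the opposite direction. At points with $u=0$ its derivative extracts the $Z_1$-blocks, so Lemma 2.1(c) gives the converse implications. ∎

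We come to the main result of this section.

**THEOREM 3.5** (forks of nonsymmetric homogeneous cones). *Let $K$ be homogeneous and not symmetric. Then there is $(z_0,y_0)\in\operatorname{gph}N_K$ such that $H:=H_K(z_0,y_0)$ has a fork $\eta_1,\eta_2$. These objects can be chosen, together with a possibly zero vector $\zeta\in z_0^\perp$, so that:*

(i) *If $\alpha\eta_1+\beta\eta_2+\gamma\zeta\in H$, then $\gamma\zeta=0$.*

(ii) *For each $e\in\{1,2\}$ and $\varepsilon>0$ there are $z\in K$ and $y,y'\in N_K(z)$ with $y'-y\in\varepsilon\eta_e+\mathbb R\zeta$, and $(z,y,y')\to(z_0,y_0,y_0)$ as $\varepsilon\downarrow0$.*

*Proof.* By Lemmas 3.2–3.4 we may assume that $K=\Omega$ or $K=\Omega^\circ$, and that the family in Lemma 3.3 has $i=1$. Put $j:=\min S$ and fix $k\in S\setminus\{j\}$. We also regard $B_a$ as the element of $E$ whose only nonzero block is $B_a$. Let $I_a\in Z_1$ be the identity in block $a$ and zero elsewhere. Set

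$$\bar z:=[0,0,I],\qquad\bar\lambda:=[1/\nu_1,0,0].$$

We first describe the pairs $z=[t,u,X]$, $\lambda=[s/\nu_1,\ell,\mu]$ near $(\bar z,\bar\lambda)$ with $-\lambda\in N_\Omega(z)$. Note that $\langle\lambda,z\rangle=st+2\langle\ell,u\rangle+\langle\mu,X\rangle$. Since $Z$ contains the identity, $\lambda$ is the orthogonal projection onto $Z$ of a matrix $Y\succeq0$ with $zY=0$. Put $\omega:=X^{-1/2}u$ and $\tau:=\|\omega\|$. Positive semidefiniteness of $z$ means $t\ge\tau^2$, and $Y\ne0$ makes $z$ singular. Consequently

$$t=\tau^2,\quad Y=G\Lambda G^T,\quad G:=\begin{pmatrix}I\\-X^{-1}u\end{pmatrix},\quad\Lambda\succeq0,\quad\operatorname{tr}\Lambda=s,\quad\omega^T\omega\Lambda=\tau^2\Lambda. \tag{3.3}$$

In particular, $\ell=O(\tau)$. Conversely, (3.3) always defines a normal. Taking $\Lambda=B_a^TB_a/\nu_a$ shows that $-\lambda\in N_\Omega(z)$ for

$$z=\Big[\varepsilon^2,\ \varepsilon\sum_{b\in S}\theta_bB_b,\ I\Big],\qquad\lambda=\Big[\frac1{\nu_1},\ -\frac{\varepsilon\theta_a}{\nu_a}B_a,\ \frac{\varepsilon^2}{\nu_a}I_a\Big], \tag{3.4}$$

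provided that $|\theta_b|\le1$ for all $b\in S$ and $|\theta_a|=1$.

*Case 1: $K=\Omega$.* Let $(z_0,y_0):=(\bar z,-\bar\lambda)$ and

$$\eta_{1,2}:=[0,\ B_j/\nu_j\pm B_k/\nu_k,\ 0],\qquad\zeta:=[0,\ 0,\ I_k/\nu_k-I_j/\nu_j].$$

At $u=\varepsilon(B_j\mp B_k)$, the two vectors $\lambda$ in (3.4) with $a=k$ and $a=j$ differ by $\varepsilon\eta_{1,2}+\varepsilon^2\zeta$. This proves (ii) and shows that $\eta_1,\eta_2\in H$.

For $D\in\mathcal T$ and $-\lambda\in N_\Omega(z)$ we have

$$\langle\lambda,Dz+zD^T\rangle=\operatorname{tr}\big(Y(Dz+zD^T)\big)=0. \tag{3.5}$$

Subtracting these identities along the sequences in Lemma 2.1(c) gives $\langle\eta,D\bar z+\bar zD^T\rangle=0$ for all $\eta\in H$. Thus the $Z_1$-block of every $\eta\in H$ vanishes, which proves (i).

To show that $\eta_1,\eta_2$ is a fork, we must exclude the inclusion

$$[0,g,0]\in H,\qquad g=\alpha B_j/\nu_j+\beta B_k/\nu_k,\quad|\alpha|>|\beta|. \tag{3.6}$$

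For $X$ near $I$, the linear mapping $D_1\mapsto D_1X+XD_1^T$ from $\mathcal T_1$ to $Z_1$ has an inverse $\Gamma_X$ depending smoothly on $X$. For $D=\begin{pmatrix}\rho I&0\\ d&D_1\end{pmatrix}$ we have

$$Dz+zD^T=\big[2\rho t,\ \rho u+td+D_1u,\ du^T+ud^T+D_1X+XD_1^T\big].$$

Use (3.5) first with $(\rho,d,D_1)=(1,0,0)$, and then with $\rho=0$, $d=B_j$, and $D_1=-\Gamma_X(B_ju^T+uB_j^T)$. Writing $u=\tau\hat u$, we get

$$\langle\ell,\hat u\rangle=-s\tau,\qquad\langle\ell,h(X,\hat u)\rangle=0,\quad\text{where }h(X,\hat u):=B_j-\Gamma_X(B_j\hat u^T+\hat uB_j^T)\hat u. \tag{3.7}$$

If $\tau=0$, then $\ell=0$ and (3.7) holds for every $\hat u\in E$.

Assume (3.6), and take sequences with $\Delta z=o(\sigma)$ and $\Delta\lambda=\sigma[0,g,0]+o(\sigma)$. Since $\Delta\ell\ne0$, one of $\tau,\tau'$ is positive. After passing to a subsequence and, if necessary, interchanging the sequences and replacing $g$ by $-g$, we have $\tau>0$. Choose $\hat u':=\hat u$ when $\tau'=0$. As $\tau$ is a Lipschitz function of $(u,X)$,

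$$\Delta\tau=o(\sigma),\qquad\tau'\Delta\hat u=\Delta u-(\Delta\tau)\hat u=o(\sigma).$$

The vectors $\hat u,\hat u'$ are bounded and $\ell'=O(\tau')$. Hence (3.7) yields

$$\langle\Delta\ell,\hat u\rangle=-\Delta(s\tau)-\langle\ell',\Delta\hat u\rangle=o(\sigma),\qquad\langle\Delta\ell,h(X,\hat u)\rangle=-\langle\ell',\Delta h\rangle=o(\sigma).$$

A cluster point $U\in E$ of $\hat u$ therefore satisfies

$$\|U\|=1,\qquad\langle g,U\rangle=0,\qquad\langle g,h(I,U)\rangle=0. \tag{3.8}$$

By (3.1) there is a number $\kappa$ with $U_jB_j^T+B_jU_j^T=2\kappa I$. Put $W:=U_kB_j^T$ and $R:=U_j-\kappa B_j$. Since $U_b=0$ for $b<j$, the matrix $\Gamma_I(B_jU^T+UB_j^T)$ is supported on block column $j$. Its blocks in rows $j$ and $k$ are $\kappa I$ and $W$. Using $B_kB_j^T=0$, we rewrite the two orthogonality relations in (3.8) as

$$\alpha\kappa=-\beta\langle B_k,U_k\rangle/\nu_k,\qquad\alpha(1-\kappa^2)=\beta\langle B_k,WR\rangle/\nu_k. \tag{3.9}$$

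Now $RR^T=U_jU_j^T-\kappa^2I\preceq(1-\kappa^2)I$. Furthermore, each unit vector $p\in\mathbb R^{\nu_j}$ satisfies

$$1\ge\|U_jB_j^Tp\|^2+\|Wp\|^2\ge(p^TU_jB_j^Tp)^2+\|Wp\|^2=\kappa^2+\|Wp\|^2.$$

Thus $|\langle B_k,WR\rangle|/\nu_k\le\|W\|\,\|R\|\le1-\kappa^2$. Since $|\alpha|>|\beta|$, the second equation in (3.9) forces $|\kappa|=1$. The first one then gives $|\alpha|\le|\beta|$, a contradiction.

*Case 2: $K=\Omega^\circ$.* Let $(z_0,y_0):=(-\bar\lambda,\bar z)$, $\zeta:=0$, and

$$\eta_1:=[0,B_j,0],\qquad\eta_2:=\Big[0,\sum_{a\in S\setminus\{j\}}B_a,0\Big].$$

The vector $\lambda$ in (3.4) with $a=k$, $\theta_k=1$ is complementary to both $[\varepsilon^2,\varepsilon B_k,I]$ and its translate by $\varepsilon\eta_1$. Likewise, the one with $a=j$, $\theta_j=1$ is complementary to both $[\varepsilon^2,\varepsilon B_j,I]$ and its translate by $\varepsilon\eta_2$. This proves (ii) and shows that $\eta_1,\eta_2\in H$. Assertion (i) is trivial.

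It remains to exclude $[0,g,0]\in H$ for $g=\sum_{a\in S}\alpha_aB_a$ with all $\alpha_a\ne0$. Assuming this inclusion, we find sequences of pairs as in (3.3) with $\Delta\lambda=o(\sigma)$ and $\Delta z=\sigma[0,g,0]+o(\sigma)$. Since $\Delta u\neq0$, we may suppose as before that $\tau>0$. We have $\Delta\omega=\sigma g+o(\sigma)$ and

$$0\le\langle\lambda,z'\rangle\le\langle\lambda,z'\rangle+\langle\lambda',z\rangle=-\langle\Delta\lambda,\Delta z\rangle=o(\sigma^2).$$

Let $q$ be a unit eigenvector of $\Lambda$ whose eigenvalue is at least $s/\nu_1$. Since $s\to1$, it follows that

$$(Gq)^Tz'(Gq)=\big(\tau'^2-\|\omega'q\|^2\big)+\big\|\omega'q-X'^{1/2}X^{-1/2}\omega q\big\|^2=o(\sigma^2).$$

Both summands are nonnegative, and $\Delta X=o(\sigma)$. Therefore $\tau'^2-\|\omega'q\|^2=o(\sigma^2)$ and $(\Delta\omega)q=o(\sigma)$. By (3.3), $p:=\omega q/\tau$ is a unit vector with $\omega^Tp=\tau q$. Expanding the squares gives

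$$\|(\Delta\omega)^Tp\|^2-\|(\Delta\omega)q\|^2=\|\omega'^Tp\|^2-\|\omega'q\|^2\le\tau'^2-\|\omega'q\|^2,$$

so $(\Delta\omega)^Tp=o(\sigma)$ as well. Passing to cluster points of $u/\tau$, $p$, and $q$, we obtain $U\in E$ and unit vectors $p,q$ with

$$p^TUq=1,\qquad gq=0,\qquad g^Tp=0.$$

By Lemma 3.3(i), the last two equations imply that $B_aq=0$ and $p_a=0$ for all $a\in S$. Lemma 3.3(ii) then gives $U_bq=0$ for $b\notin S$. Hence $p^TUq=\sum_bp_b^TU_bq=0$. This contradiction completes the proof. ∎

## 4. Characterizations of full stability and self-duality

Let $C\subset\mathbb R^l$ be a closed convex cone. Consider the problem $\mathcal P(w,v)$ given by

$$\text{minimize }\ \tfrac12\|x\|^2-\langle v,x\rangle\ \text{ subject to }\ Ax+b\in C, \tag{4.1}$$

with basic parameter $w=(A,b)$ and tilt parameter $v$. An *instance* of (4.1) consists of reference data satisfying

$$\bar w=(\bar A,0),\qquad\bar z:=\bar A\bar x\in C\setminus\{0\},\qquad\bar y\in N_C(\bar z),\qquad\bar v:=\bar x+\bar A^*\bar y. \tag{4.2}$$

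Then $\bar x$ is the unique solution of $\mathcal P(\bar w,\bar v)$. The instance is *nondegenerate* if

$$\operatorname{span}N_C(\bar z)\cap\ker\bar A^*=\{0\}. \tag{4.3}$$

**DEFINITION 4.1** (full stability [15]). *The solution $\bar x$ is* fully stable *if, for some $\gamma>0$ and all $(w,v)$ near $(\bar w,\bar v)$, the problem restricted to $\|x-\bar x\|\le\gamma$ has a unique minimizer, and both this minimizer and the optimal value are Lipschitz functions of $(w,v)$. In the absence of $w$ this property is called* tilt stability [20].

The Karush–Kuhn–Tucker (KKT) system of (4.1) is $v=x+A^*y$, $y\in N_C(Ax+b)$. For $A=\bar A$ it is its own linearization. Thus $(\bar x,\bar y)$ is *strongly regular* [21] when the solution mapping $(v,b)\mapsto(x,y)$ has a single-valued Lipschitzian localization around the reference point.

The equivalence of (a) and (b) below is a case of the general theory in [1, 9]. The additional point is that stability of the primal solution alone forces SOCQ once the matrix is perturbed.

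**THEOREM 4.2** (SOCQ characterization of full stability). *For an instance* (4.2) *the following are equivalent:*

(a) *SOCQ holds, i.e., $H_C(\bar z,\bar y)\cap\ker\bar A^*=\{0\}$.*

(b) *The pair $(\bar x,\bar y)$ is strongly regular.*

(c) *The solution $\bar x$ is fully stable.*

*Proof.* Assume (a). With $p=\bar Ax+b+y$, the KKT system becomes

$$\Psi(x,p):=\big(x+\bar A^*(p-\Pi_C(p)),\ \Pi_C(p)-\bar Ax\big)=(v,b).$$

Suppose that $(h,q)$ is annihilated by an element of the Clarke Jacobian of $\Psi$ at $(\bar x,\bar z+\bar y)$. Then $h+\bar A^*(I-P)q=0$ and $Pq=\bar Ah$ for some $P\in\operatorname{co}\mathcal B$. Hence $\|h\|^2+\langle Pq,(I-P)q\rangle=0$, so $h=0$, $Pq=0$, and $\bar A^*q=0$. Lemma 2.1 and (a) give $q=0$. Clarke's inverse function theorem [4] now yields (b).

Under (b), Robinson's implicit function theorem [21] provides KKT pairs that are Lipschitz in $(A,b,v)$. Their first components are the unique minimizers of (4.1), which gives (c).

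Finally, suppose that $0\ne\eta\in H_C(\bar z,\bar y)\cap\ker\bar A^*$, and take the sequences of Lemma 2.1(c). Choose $\theta>0$ with $\Delta z=o(\theta)$ and $\theta=o(\sigma)$, and put

$$A:=\bar A-\frac{\Delta y\,(\theta\bar x+\bar A^*\Delta y)^T}{\|\Delta y\|^2}.$$

Then $A\to\bar A$ and $A^*\Delta y=-\theta\bar x$. Define

$$v:=\bar x+A^*y=(1+\theta)\bar x+A^*y',\qquad b:=z-A\bar x,\qquad b':=(1+\theta)(z'-A\bar x). \tag{4.4}$$

By the KKT conditions, $\bar x$ solves $\mathcal P((A,b),v)$ and $(1+\theta)\bar x$ solves $\mathcal P((A,b'),v)$. Both parameters converge to $(\bar w,\bar v)$, while $b'-b=\Delta z+\theta(z'-A\bar x)=o(\theta)$. Since $\bar x\ne0$, assertion (c) fails. ∎

Our second model is the conic least squares problem with a fixed matrix $F$:

$$\text{minimize }\ \tfrac12\|Fx\|^2-\langle v,x\rangle\ \text{ subject to }\ x\in C. \tag{4.5}$$

An instance consists of $F$ and $(\bar z,\bar y)\in\operatorname{gph}N_C$, with $\bar v:=F^*F\bar z+\bar y$. It is *dual nondegenerate* if

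$$\operatorname{span}N_{C^\circ}(\bar y)\cap\ker F=\{0\}. \tag{4.6}$$

Kernel criteria of the following type are known for regularized least squares; cf. [6].

**PROPOSITION 4.3** (tilt stability in conic least squares). *The minimizer $\bar z$ of* (4.5) *at $v=\bar v$ is tilt stable if and only if $H_{C^\circ}(\bar y,\bar z)\cap\ker F=\{0\}$.*

*Proof.* By [20, Theorem 1.3] and the second-order sum rule, tilt stability means that $\|Fu\|^2+\langle q,u\rangle>0$ whenever $u\ne0$ and $q\in\partial^2\delta_C(\bar z,\bar y)(u)$. Write $(u,q)=(Pp,(I-P)p)$ as in (2.1). Then $\langle q,u\rangle\ge0$, with equality only if $(I-P)u=0$. Since $\Pi_{C^\circ}=I-\Pi_C$, the latter implies $u\in H_{C^\circ}(\bar y,\bar z)$. Conversely, each $u$ in this set satisfies $Pu=u$ for some $P\in\mathcal B$, and hence $0\in\partial^2\delta_C(\bar z,\bar y)(u)$ by (2.1). ∎

**THEOREM 4.4** (variational characterizations of symmetric cones). *For a homogeneous cone $K$ the following are equivalent:*

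(a) *$K$ is symmetric.*

(b) *$K$ is $\mathcal C^2$-cone reducible at each of its points.*

(c) *Identity* (1.2) *holds.*

(d) *$\partial^2\delta_K(z,y)(0)$ is a linear subspace for all $(z,y)\in\operatorname{gph}N_K$.*

(e) *Every nondegenerate instance of* (4.1) *with $C=K$ is fully stable.*

(f) *Every dual nondegenerate instance of* (4.5) *with $C=K$ is tilt stable.*

*Proof.* The implication (a)⇒(b) is standard. In the Jordan algebra of $K$, write $x=x_1+x_{1/2}+x_0$ for the Peirce decomposition with respect to the support idempotent of $\bar z$. By the Frobenius decomposition [7, section VI.3], a point $x$ near $\bar z$ lies in $K$ if and only if its Schur complement $x_0-Q(x_{1/2})x_1^{-1}$ lies in the cone of squares of the Peirce $0$-space. Here $Q$ is the quadratic representation. This Schur complement is the required mapping $\Xi$.

Lemma 2.2(iii) gives (b)⇒(c), the implication (c)⇒(d) is obvious, and Theorem 3.5 gives (d)⇒(a). Theorem 4.2 gives (c)⇒(e).

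If (c) fails, pick $\eta\in H_K(\bar z,\bar y)\setminus\operatorname{span}N_K(\bar z)$. By Lemma 2.2(i), $\bar z\ne0$ and $\eta\perp\bar z$. Let $\bar A$ be the orthogonal projector onto $\eta^\perp$, and let $\bar x=\bar z$. This instance is nondegenerate and violates SOCQ, so (e) fails.

In the same way, using such a projector as $F$, Proposition 4.3 shows that (f) is equivalent to (1.2) for $K^\circ$. The cone $K^\circ$ is homogeneous, and it is symmetric exactly when $K$ is. ∎

## 5. Complexity of verifying full stability

We now take $C=K^J$, where $K\subset\mathbb R^m$ is fixed and $J$ varies. Our reductions start from the NP-complete problem EXACT COVER [14]: given a nonempty $0$–$1$ matrix $M$ with $k$ columns, decide whether $M\alpha=\mathbf1$ for some $\alpha\in\{0,1\}^k$. We exclude the trivial inputs with $M\mathbf1=\mathbf1$.

**THEOREM 5.1** (dichotomy for closed convex cones). *Let $K$ be any closed convex cone.*

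(i) *If all the sets $H_K(z,y)$ are subspaces, then an instance of* (4.1) *with $C=K^J$ is fully stable if and only if $\bar A^*$ is injective on the subspace $\prod_jH_K(\bar z^j,\bar y^j)$.*

(ii) *Otherwise, after a linear change of coordinates depending only on $K$, full stability and strong regularity are coNP-hard to decide. More precisely, from $M$ one can construct in polynomial time a nondegenerate instance of* (4.1) *with $C=K^{2k}$ and with all entries of $\bar A,\bar x,\bar y$ in $\{0,\pm1\}$, which has these two properties if and only if $M$ has no exact cover.*

*Proof.* Assertion (i) follows from Theorem 4.2 and Lemma 2.2(ii).

For (ii), Lemma 2.4 provides a fork $\eta_1,\eta_2$ of some $H=H_K(z_0,y_0)$. By Lemma 2.2(i), $z_0\ne0$ and $H\subset z_0^\perp$. Let $\zeta\in z_0^\perp$ be any vector with property (i) of Theorem 3.5. The choice $\zeta=0$ suffices here, and other choices are needed in the next theorem. If $\zeta\ne0$, that property makes $\eta_1,\eta_2,\zeta$ linearly independent.

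Extend $\eta_1,\eta_2$, together with $\zeta$ if it is nonzero, to a basis of $z_0^\perp$. Multiply the basis vectors by positive numbers so that $y_0$ has coordinates in $\{0,\pm1\}$, and add a vector $\eta_0$ with $\langle\eta_0,z_0\rangle=1$. We use this basis for normal vectors and its dual basis for the space containing $K$. Then $z_0$ is a coordinate vector.

Let $L\subset(\mathbb R^m)^{2k}$ consist of the vectors $\xi$ with components

$$\xi^j=\alpha_j\eta_1+\beta_j\eta_2+\gamma_j\zeta,\qquad\xi^{k+j}=\alpha_j\eta_1-\beta_j\eta_2+\gamma_{k+j}\zeta\qquad(j=1,\dots,k),$$

where $\gamma$ is arbitrary and, with $\rho:=\alpha_1+\beta_1$,

$$\alpha+\beta=\rho\mathbf1,\qquad M\alpha=\rho\mathbf1. \tag{5.1}$$

In our coordinates, $L$ is described by polynomially many homogeneous linear equations with coefficients in $\{0,\pm1\}$. They include the $2k$ equations $\langle\xi^j,z_0\rangle=0$. Let $\bar A^*$ be the coefficient matrix, let $\bar x$ be the indicator vector of these $2k$ rows, and put $\bar y:=(y_0,\dots,y_0)$. Then $\ker\bar A^*=L$ and $\bar z=\bar A\bar x=(z_0,\dots,z_0)$.

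Suppose that $0\ne\xi\in L\cap H^{2k}$. All the terms containing $\zeta$ vanish. The fork property, applied to $\xi^j$ and $\xi^{k+j}$, gives $\alpha_j\beta_j=0$ for every $j$. By (5.1) we then have $\rho\ne0$, and $\alpha/\rho$ is an exact cover. Conversely, an exact cover $\alpha$ gives such a vector $\xi$ with $\beta=\mathbf1-\alpha$ and $\gamma=0$. Thus SOCQ holds if and only if there is no exact cover, and Theorem 4.2 applies.

It remains to check nondegeneracy. A nonzero $\xi\in L\cap(\operatorname{span}N_K(z_0))^{2k}$ belongs to $H^{2k}$ and so comes from an exact cover. This cover is neither $0$ nor $\mathbf1$. Hence both $\eta_1$ and $\eta_2$ lie in $\operatorname{span}N_K(z_0)$, which gives $\eta_1+\eta_2\in H$, a contradiction. ∎

Nondegenerate instances of (4.1) are always Hölderian fully stable with exponent $1/2$, by strong convexity and the results of Mordukhovich and Nghia [16]. Our main theorem shows that, for nonsymmetric homogeneous cones, it is hard to decide whether any better exponent holds.

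**THEOREM 5.2** (dichotomy for homogeneous cones). *Let $K$ be a homogeneous cone and $C=K^J$. If $K$ is symmetric, then every nondegenerate instance of* (4.1) *is fully stable and strongly regular, and every dual nondegenerate instance of* (4.5) *is tilt stable.*

*If $K$ is not symmetric, then each of the following tasks is NP-hard, in suitable coordinates depending only on $K$ and the task:*

(i) *Among nondegenerate instances of* (4.1)*, distinguish those that are fully stable and strongly regular from those whose solution mapping is not Hölder continuous of any order above $1/2$ on any neighborhood of $(\bar w,\bar v)$.*

(ii) *Among dual nondegenerate instances of* (4.5)*, distinguish those that are tilt stable from those having more than one minimizer for some $v$ arbitrarily close to $\bar v$.*

*Proof.* If $K$ is symmetric, then so is $K^J$, and Theorems 4.2 and 4.4 apply.

Otherwise run the construction of Theorem 5.1 with the data of Theorem 3.5. Positive rescaling of the basis preserves properties (i) and (ii) of that theorem. If $M$ has no exact cover, the instance is fully stable and strongly regular.

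If $M$ has an exact cover, the corresponding $\xi\in L$ has all its components in $\{\eta_1,\pm\eta_2\}$. Apply Theorem 3.5(ii) in each component with a common $\varepsilon$, interchanging $y$ and $y'$ for the components $-\eta_2$. This gives

$$z\in C,\qquad y,y'\in N_C(z),\qquad0\ne\Delta y\in L, \tag{5.2}$$

with $(z,y,y')$ arbitrarily close to $(\bar z,\bar y,\bar y)$. Fix such a triple and put

$$A:=\bar A+\frac{(z-\bar z)\bar x^T}{\|\bar x\|^2}-\theta\,\frac{\Delta y\,\bar x^T}{\|\Delta y\|^2},\qquad\theta>0.$$

Since $\Delta y$ is orthogonal to $z$ and $\bar z$, we have $A^*\Delta y=-\theta\bar x$. Moreover, $z-A\bar x=O(\theta)$. Formulas (4.4) with $z'=z$ now give two problems whose parameters differ by $O(\theta^2)$ and whose solutions differ by $\theta\bar x$. Choosing $\varepsilon$ small and then letting $\theta\downarrow0$ keeps these parameters in any prescribed neighborhood of $(\bar w,\bar v)$. This proves (i).

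For (ii), apply the same construction to $K^\circ$, interchange the two members of the reference pair, and put $F:=\bar A^*$. Nondegeneracy for $C^\circ$ becomes (4.6). If there is no exact cover, Proposition 4.3 gives tilt stability. If there is one, (5.2) for $C^\circ$ provides distinct points $x,x'\in C$ with a common normal $y$ and with $Fx=Fx'$, arbitrarily close to the reference data. Both points solve (4.5) for $v=F^*Fx+y$. ∎

We close with two examples. The first shows the loss of stability for a nonsymmetric homogeneous cone of the smallest dimension.

**EXAMPLE 5.3** (the Vinberg cone). Let

$$K=\big\{(t,u_1,u_2,x_1,x_2)\ \big|\ t,x_1,x_2\ge0,\ tx_1\ge u_1^2,\ tx_2\ge u_2^2\big\}.$$

This is the matrix cone with $V_{21}=\mathbb R(1,0)$, $V_{31}=\mathbb R(0,1)$, and $V_{32}=\{0\}$. Consider the problem

$$\text{minimize }\ t+\tfrac12(u_1^2+x_1^2+x_2^2)-x_1-x_2-\vartheta u_1\ \text{ over }K.$$

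For $\vartheta=0$ it is an instance of (4.5) with unique solution $\bar z=(0,0,0,1,1)$ and normal $\bar y=(-1,0,0,0,0)$. Condition (4.6) holds because $K\cap\bar y^\perp$ spans the $(x_1,x_2)$-plane. For $\vartheta\ne0$, the minimizers have $u_1\ne0$, $t>0$, and $x_2=1$. The coordinate $u_2$ can then be chosen freely in $[-\sqrt t,\sqrt t]$.

The second example shows that self-duality without homogeneity does not imply (1.2).

**EXAMPLE 5.4** (a power cone). The cone $K=\{x\in\mathbb R^3\mid x_1,x_2\ge0,\ x_1^{2/3}x_2^{1/3}\ge|x_3|\}$ is self-dual for the inner product with matrix $\operatorname{diag}(2/3,1/3,1)$. Using the standard inner product, its normal cone at $\bar z=(0,1,0)$ is generated by $\bar y=(-1,0,0)$. At $(\varepsilon^3,1,\varepsilon^2)$ it has the normal $(-1,-\varepsilon^3/2,3\varepsilon/2)$. Lemma 2.1(c) gives $(0,0,1)\in H_K(\bar z,\bar y)\setminus\operatorname{span}N_K(\bar z)$.

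## 6. Concluding remarks

Among homogeneous cones, self-duality is exactly what makes identity (1.2) true. For every nonsymmetric homogeneous cone, no condition verifiable in polynomial time can replace nondegeneracy as an exact criterion for full stability of (4.1), unless P = NP.

Several questions remain. We have exhibited a fork of $H_K(z,y)$ but have not computed the whole set. We prove only lower complexity bounds, so the exact complexity class for a given cone is open. Finally, the implication (c)⇒(a) in Theorem 4.2 perturbs the constraint matrix. When only $b$ and $v$ vary, our results show that strong regularity of (4.1) is hard to decide, but they do not settle the complexity of full stability of its primal solution.
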